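# A Direct Convergence Proof for Risk-Averse Training with Loss-Guided Importance Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing Conditional Value-at-Risk (CVaR) by stochastic methods is noisy, because few samples reach the tail of the loss distribution. Kim, Lee, Kim, and de Veciana (2025) counter this with loss-guided importance samples. Their main theorem bounds the optimization error in terms of the sampling distribution, and its proof rests on the general theory of stochastic model-based minimization. We give a self-contained proof of about one page that needs none of that theory. It sums the classical squared-distance inequality over one more step than the algorithm performs. The conclusion concerns the same algorithm and the same averaged iterate, and its noise term is the original one multiplied by $(K+2)/(2K+2)\le 1$. The argument also covers unbounded losses, provided that the norm bound on the iterates includes the last one.

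## 1 Introduction

When rare failures are costly, a model is better judged by its largest losses than by its mean loss. The *Conditional Value-at-Risk* (CVaR) at level $\beta$ does this by averaging over the worst $(1-\beta)$ fraction of inputs (Rockafellar and Uryasev, 2000). For $\beta$ near one, ordinary sampling rarely produces such inputs. The RAMIS method of Kim et al. (2025) therefore trains on samples that a generative model steers toward high loss. Their Theorem 1 gives an $\mathcal O(1/\sqrt K)$ rate whose noise term shows how the sampling distribution affects the error.

The update in RAMIS is a plain subgradient step, but the published analysis is indirect. It builds a stochastic model of the objective, rewrites the update as a proximal problem, verifies four conditions on the model, and invokes a theorem of Davis and Drusvyatskiy (2019). The convergence argument itself is inside that theorem.

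The textbook bound for subgradient descent cannot be quoted in its place. After $K+1$ updates, it controls the average of the iterates $\phi_0,\dots,\phi_K$, whereas the theorem concerns $\phi_1,\dots,\phi_{K+1}$. The usual Lipschitz comparison of the two averages gives a larger constant than the theorem allows. *Can the stated bound be reached without either the general theory or this comparison?*

We show that it can. The last iterate $\phi_{K+1}$ is covered by the textbook inequality as soon as one imagines a further update from it. The unwanted term for $\phi_0$ is nonnegative and can be discarded. Our contributions are as follows.

**Direct Proof.** We prove the theorem from a second-moment bound, a subgradient inequality, and one telescoping sum. All three are derived in Appendix A.1, and no convergence result is imported.

**Constant and Hypotheses.** The proof reduces the noise term by a factor approaching two. It also isolates the only use of the assumed upper bound on the loss, which is to keep the last parameter vector bounded.

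## 2 Related Work

**Stochastic Subgradient Methods.** Expanding the squared distance to a minimizer and telescoping is classical; see Zinkevich (2003), Nemirovski et al. (2009), and the exposition of Garrigos and Gower (2023). Soma and Yoshida (2020) obtain an $\mathcal O(1/\sqrt K)$ rate for stochastic gradient methods on CVaR with convex Lipschitz losses.

**Model-Based Analysis of CVaR Minimization.** Davis and Drusvyatskiy (2019, Lemma 4.2 and Theorem 4.4) bound the average of the post-update iterates for a broad family of proximal methods. They use Lipschitz continuity to control the change in the objective between consecutive iterates. Meng and Gower (2023) specialize this result to CVaR. Kim et al. (2025) add importance weights and bound the second moment of the subgradient through the loss of a pretrained model. Theirs is the only earlier proof of the theorem that we know.

**Shifted Averages and Auxiliary Updates.** For uniformly Lipschitz losses, Cesari and Colomboni (2026, Section 3.2) pass from the pre-update average to the post-update average by a short Lipschitz estimate, at the cost of a constant factor. Appending an update solely for the analysis is also a known device. Beretta et al. (2026, Appendix B.2) use it to include the final objective value in a telescoping sum, on the way to last-iterate bounds.

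**Scope of the Present Argument.** The ingredients of our proof are not new. Step 1 condenses and reproves the moment estimate of Kim et al., including the standard gradient bound for nonnegative smooth functions (see, e.g., Srebro et al., 2010). Steps 2 and 3 are the classical argument with an auxiliary update. Our contribution is to show that these alone give the whole theorem. The stochastic model, the proximal reformulation, the Lipschitz continuity of the objective, and the comparison of objective values at consecutive iterates are all unnecessary.

## 3 Preliminaries and Problem Formulation

Let $p$ be the data density on $\mathbb R^{d_1}$, and let $\ell(\theta;\mathbf x)$ be a jointly measurable loss with parameter $\theta\in\mathbb R^{d_2}$. Gradients are taken in $\theta$, norms are Euclidean, and $z^+=\max(z,0)$. Fix $\beta\in(0,1)$. In the formulation of Rockafellar and Uryasev (2000), CVaR minimization is the minimization over $\phi=(\theta,\alpha)\in\mathbb R^{d_2}\times\mathbb R$ of

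$$
F_\beta(\phi)=\alpha+\frac1{1-\beta}\,\mathbb E_{\mathbf X\sim p}\big[(\ell(\theta;\mathbf X)-\alpha)^+\big]. \tag{1}
$$

If $\ell$ is convex in $\theta$, then $F_\beta$ is convex, since the positive part of a convex function is convex. Throughout, $\phi^*=(\theta^*,\alpha^*)$ is a minimizer with $F_\beta(\phi^*)$ finite.

Training samples are drawn from a second density $q$. Given a pretrained parameter $\theta_0$ and a nondecreasing weighting function $\varphi\ge0$, RAMIS uses

$$
q(\mathbf x)=\frac{\varphi(\ell(\theta_0;\mathbf x))\,p(\mathbf x)}{Z},\qquad Z=\mathbb E_{\mathbf X\sim p}[\varphi(\ell(\theta_0;\mathbf X))].
$$

Our analysis applies to any density $q$ and any real number $Z$.

## 4 Convergence via One Auxiliary Update

**Key Idea.** Each update yields an inequality for the objective value at the point where that update starts. Hence $K+2$ updates control all of $\phi_0,\dots,\phi_{K+1}$. The target bound has room for the noise of $2(K+1)$ updates, so one additional update always fits.

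### 4.1 Algorithm

For $\phi=(\theta,\alpha)$ and $q(\mathbf x)>0$, define

$$
r(\mathbf x)=\frac{p(\mathbf x)}{(1-\beta)\,q(\mathbf x)},\qquad
u=r(\mathbf x)\,\mathbf 1_{\ell(\theta;\mathbf x)>\alpha},\qquad
g(\phi;\mathbf x)=\big(u\,\nabla\ell(\theta;\mathbf x),\;1-u\big). \tag{2}
$$

Fix an integer $K\ge0$ and $\lambda>0$, and put $\eta=\lambda/\sqrt{K+1}$. Starting at $\phi_0=(\theta_0,Z)$, the algorithm draws independent samples $\mathbf x_1,\dots,\mathbf x_{K+1}$ from $q$ and computes the iterates $\phi_k=(\theta_k,\alpha_k)$ by

$$
\phi_{k+1}=\phi_k-\eta\,g(\phi_k;\mathbf x_{k+1}),\qquad k=0,\dots,K. \tag{3}
$$

This is Algorithm 1 of Kim et al. (2025), with the updates given in their equations (12) and (13).

### 4.2 Theoretical Analysis

**Assumption 1.** The following hold, with constants $L_1>0$ and $L_2,\kappa\ge0$.

- **(a)** For every $\mathbf x$, the function $\ell(\cdot\,;\mathbf x)$ is nonnegative, convex, and differentiable. Its gradient is $L_1$-Lipschitz, and the norm of its gradient is $L_2$-Lipschitz.
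- **(b)** Almost surely, $\|\theta_k\|\le\kappa$ for $0\le k\le K$.
- **(c)** Either $\ell<M$ everywhere for some finite $M$, or $\|\theta_{K+1}\|\le\kappa$ almost surely.

With the first option in (c), this is the assumption of Kim et al. The second option is an extension.

**Theorem 1 (Convergence rate).** *Under Assumption 1, define*

$$
w^*(\mathbf x)^2=\Big(\sqrt{2L_1\ell(\theta_0;\mathbf x)}+2L_2\kappa\Big)^2+1,\qquad
\hat v(q)=\mathbb E_{\mathbf X\sim p}\left[\frac{w^*(\mathbf X)^2}{(1-\beta)^2}\,\frac{p(\mathbf X)}{q(\mathbf X)}+1\right].
$$

*Then the iterates (3) satisfy*

$$
\mathbb E\left[F_\beta\Big(\frac1{K+1}\sum_{k=1}^{K+1}\phi_k\Big)-F_\beta(\phi^*)\right]
\le\frac{\|(\theta_0,Z)-\phi^*\|^2}{2\lambda\sqrt{K+1}}+c_K\,\frac{\lambda\,\hat v(q)}{\sqrt{K+1}}, \tag{4}
$$

*where $c_K=\dfrac{K+2}{2(K+1)}\le1$.*

Replacing $c_K$ by $1$ gives Theorem 1 of Kim et al. (2025), for every $K\ge 0$ and $\lambda>0$. The proof is in Appendix A.1.

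**Remark 1 (Cost of shifting the average).** For the average of $\phi_0,\dots,\phi_K$, the classical bound has $1/2$ in place of $c_K$. A Lipschitz transfer of the kind used by Cesari and Colomboni (2026) adds $1$ to this coefficient. The resulting $3/2$ is too large to recover the original theorem. The auxiliary update adds only $1/(2K+2)$.

**Remark 2 (Role of condition (c)).** A bounded convex function on all of $\mathbb R^{d_2}$ is constant. Read literally, the original assumption therefore admits only losses that do not depend on $\theta$. Our proof uses this fact only to bound $\theta_{K+1}$, so under the second option in (c) it applies unchanged to nonconstant losses. If only (a) and (b) are assumed, then:

- **(i)** inequality (4) can fail, even with $1$ in place of $c_K$ and with a loss that is bounded on bounded sets of parameters;
- **(ii)** inequality (4) holds with $1$ in place of $c_K$ whenever $\lambda L_2\le(1-\beta)\big(K+1-\sqrt{K+1}\big)$.

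These two statements are proved in Appendix A.2. Theorem 1 does not depend on them.

## 5 Discussion, Limitations, and Future Directions

The guarantee for RAMIS follows from the elementary subgradient argument, continued for one step. That step exists only in the proof, so the algorithm needs no additional sample or computation.

The model-based theory remains more general, since it also treats prox-linear and proximal point updates. Like the original theorem, ours assumes convex losses, bounded iterates, and exact independent samples from $q$. Guided diffusion samples from $q$ only approximately, and accounting for the resulting bias would be a useful extension.

## A Technical Results

We suppress the argument $\mathbf x$ in pointwise calculations. The symbol $\mathbb E_q$ denotes integration over $\mathbf x\sim q$ with $\phi$ held fixed.

### A.1 Proof of Theorem 1

We may assume $\hat v(q)<\infty$. Then $q>0$ almost everywhere with respect to $p$, so

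$$
F_\beta(\phi)=\mathbb E_q\big[\alpha+r\,(\ell(\theta)-\alpha)^+\big],\qquad \hat v(q)=\mathbb E_q\big[(rw^*)^2+1\big].
$$

Both options in (c) give $\|\theta_{K+1}\|\le\kappa$. Indeed, under the first, convexity and $\ell\ge0$ imply $t\|\nabla\ell(\theta)\|^2\le\ell(\theta+t\nabla\ell(\theta))<M$ for all $t>0$, so $\nabla\ell=0$ and $\theta_{K+1}=\theta_0$.

**Step 1: Second moment.** Put $a=\nabla\ell(\theta_0)$. Smoothness gives $\langle\nabla\ell(\theta_0-sa),a\rangle\ge(1-L_1s)\|a\|^2$ for $s\ge0$. Integrating over $0\le s\le1/L_1$ yields

$$
\frac{\|a\|^2}{2L_1}\le\ell(\theta_0)-\ell(\theta_0-a/L_1)\le\ell(\theta_0).
$$

If $\|\theta\|\le\kappa$, then $\|\theta-\theta_0\|\le2\kappa$, and hence

$$
\|\nabla\ell(\theta)\|\le\sqrt{2L_1\ell(\theta_0)}+2L_2\kappa. \tag{5}
$$

Since $0\le u\le r$, we get $\|g(\phi)\|^2=u^2\big(\|\nabla\ell(\theta)\|^2+1\big)+1-2u\le(rw^*)^2+1$. Thus

$$
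\mathbb E_q\|g(\phi)\|^2\le\hat v(q)\qquad\text{whenever }\|\theta\|\le\kappa. \tag{6}
$$

**Step 2: Subgradient inequality.** We have $rz^+\ge uz$ for every real $z$, with equality at $z=\ell(\theta)-\alpha$. Together with the convexity of $\ell$, this gives

$$
\begin{aligned}
\alpha^*+r\,(\ell(\theta^*)-\alpha^*)^+
&\ge\alpha^*+u\big(\ell(\theta)+\langle\nabla\ell(\theta),\theta^*-\theta\rangle-\alpha^*\big)\\
&=\alpha+r\,(\ell(\theta)-\alpha)^++\langle g(\phi),\phi^*-\phi\rangle .
\end{aligned}
$$

Whenever $g(\phi)$ is $q$-integrable, and in particular when $\|\theta\|\le\kappa$, applying $\mathbb E_q$ yields

$$
F_\beta(\phi)-F_\beta(\phi^*)\le\langle\mathbb E_q\,g(\phi),\,\phi-\phi^*\rangle. \tag{7}
$$

**Step 3: Summation.** Draw one more independent sample $\mathbf x_{K+2}\sim q$ and define $\phi_{K+2}$ by the rule (3). Set

$$
D_k=\mathbb E\|\phi_k-\phi^*\|^2,\qquad \Delta_k=\mathbb E\big[F_\beta(\phi_k)-F_\beta(\phi^*)\big].
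$$

For $0\le k\le K+1$, we have $\|\theta_k\|\le\kappa$, and $\mathbf x_{k+1}$ is independent of $\phi_k$. Expand $\|\phi_k-\phi^*-\eta\,g(\phi_k;\mathbf x_{k+1})\|^2$, condition on $\phi_k$, and apply (6) and (7) to obtain

$$
D_{k+1}\le D_k-2\eta\,\Delta_k+\eta^2\,\hat v(q). \tag{8}
$$

All terms are finite by induction on $k$. Summing (8) over $k=0,\dots,K+1$ and discarding $D_{K+2}\ge0$ and $\Delta_0\ge0$ gives

$$
2\eta\sum_{k=1}^{K+1}\Delta_k\le D_0+(K+2)\,\eta^2\,\hat v(q). \tag{9}
$$

By convexity of $F_\beta$, the left side of (4) is at most $\frac1{K+1}\sum_{k=1}^{K+1}\Delta_k$. Dividing (9) by $2\eta(K+1)=2\lambda\sqrt{K+1}$ proves (4). $\qquad\blacksquare$

### A.2 Proof of Remark 2

**(i)** Take $d_1=d_2=1$, $K=0$, and $\beta=1/2$. Let $p$ be uniform on $[0,1]$ and let $\varphi\equiv1/2$, so that $q=p$ and $Z=1/2$. Set

$$
\ell(\theta;x)=\tfrac12\theta^2+\min\{|x|,1\},\qquad \theta_0=\kappa=L_1=L_2=1.
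$$

Conditions (a) and (b) hold. The point $(0,1/2)$ minimizes $F_\beta$, because $F_\beta(\theta,\alpha)\ge F_\beta(0,\alpha)$ and the convex function $F_\beta(0,\alpha)$ equals $\alpha+(1-\alpha)^2$ on $[0,1]$.

Almost surely $\ell(\theta_0;x_1)>Z$, so $u=2$ and $\theta_1=1-2\lambda$. Since $\alpha+2(\ell-\alpha)^+\ge\ell$, it follows that

$$
F_\beta(\phi_1)\ge\tfrac12(1-2\lambda)^2.
$$

This grows quadratically in $\lambda$, while the right side of (4), in which $c_0=1$, grows linearly. The inequality therefore fails for large $\lambda$.

**(ii)** Assume $\hat v(q)<\infty$ and put $\rho=\eta L_2/(1-\beta)$. The hypothesis on $\lambda$ says that $1+\rho\le\sqrt{K+1}$. Let $\delta=\|\theta_{K+1}-\theta_K\|$, so that $\mathbb E\,\delta^2\le\eta^2\hat v(q)$ by (6).

The norm $\|\nabla\ell(\theta_{K+1})\|$ exceeds the right side of (5) by at most $L_2\delta$. The triangle inequality then gives

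$$
\|g(\phi_{K+1})\|\le\sqrt{(rw^*)^2+1}+rL_2\delta .
$$

As $\mathbb E_q\,r=1/(1-\beta)$, the vector $h=\mathbb E_q\,g(\phi_{K+1})$ exists and satisfies $\|h\|\le\sqrt{\hat v(q)}+L_2\delta/(1-\beta)$. By Minkowski's inequality,

$$
\mathbb E\|h\|^2\le(1+\rho)^2\,\hat v(q)\le(K+1)\,\hat v(q).
$$

Now (7) and the inequality $2\eta\langle h,z\rangle\le\|z\|^2+\eta^2\|h\|^2$ yield

$$
2\eta\,\Delta_{K+1}\le D_{K+1}+(K+1)\,\eta^2\,\hat v(q).
$$

Add this to (8) for $k=0,\dots,K$, which requires only (a) and (b). The result is (9) with $2(K+1)$ in place of $K+2$, and hence (4) with $1$ in place of $c_K$. $\qquad\blacksquare$
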